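# Distributional regression: sharp CRPS-approximation bounds for convex aggregation and $K$-parameter models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for model fitting and convex aggregation under the Continuous Ranked Probability Score (CRPS) compare a forecast with the best element of a model. We ask how far this best element can be from the ideal forecast when nothing is assumed about the response except a finite mean. A convex aggregate of $M$ point forecasts can always come within a factor $1+(1+o(1))\pi^2/(12M^2)$ of the Bayes risk. The constant is optimal, and it is reached with weights that depend on $M$ only. We also determine the worst-case error of every weight vector up to absolute constants. Equal weights give only the order $1/M$, even with Gaussian components, and no unimodal components improve on the order $1/M^2$. Finally, the best factor available to any method that summarizes a distribution continuously by $K$ numbers is $1+(1+o(1))\pi^2/(4K^2)$. An explicit weighted ensemble of quantiles is optimal among these methods up to one parameter. The results are applied to distributional regression networks and to quantile-based forecasts.

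## 1 Introduction

**Motivation and related literature.** Let $(X,Y)\in\mathbb R^d\times\mathbb R$ and let $F_x^*$ be the conditional distribution of $Y$ given $X=x$. The excess CRPS risk of an estimator of $F^*$ is the sum of an estimation error and an approximation error. Dombry and Zaoui (2024) bound the first term for model fitting, model selection and convex aggregation. Their parametric examples, Ensemble Model Output Statistics (EMOS) and distributional regression networks (DRN), issue forecasts in a location-scale family. Their aggregation weights do not depend on $x$.

These two features create an approximation error that neither more data nor wider networks can remove. An aggregate of $M$ such models is a mixture of $M$ copies of one shape, with the same weights at every $x$, whereas $F_x^*$ is arbitrary and varies with $x$. What fraction of the Bayes risk can this cost? Which weights make the cost smallest? Would another way of spending the same number of parameters do better?

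Minimax theory for the CRPS (Pic et al., 2023; Kunkel et al., 2026) restricts the regularity of $x\mapsto F_x^*$ and leaves the form of the forecast free, so it does not address these questions. The closest distribution-free results that we know concern random ensembles. One draw from the true distribution has twice the Bayes risk, an analogue of the Cover–Hart inequality (Gneiting, 2012). With $M$ independent draws, the factor is $1+1/M$ (Ferro et al., 2008).

Bröcker (2012) showed that the best members of an ensemble with given ordered weights are quantiles; see also Zamo and Naveau (2018). Barbiero and Hitaj (2023) compute optimal discrete approximations of a given distribution. For one fixed, compactly supported distribution, an absolute error of order $M^{-2}$ is elementary. Here the error must be small relative to the Bayes risk, for all distributions at once, with weights fixed in advance.

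We borrow two ideas. Companding and dithering, which produce the familiar factor $1/12$, come from quantization theory (Gray and Neuhoff, 1998); Adler et al. (2022) study minimax companders for probabilities under the Kullback–Leibler loss. The use of the Borsuk–Ulam theorem against continuous parametrizations follows DeVore et al. (1989), and our sphere of test distributions is modelled on that of Hobby and Rice (1965).

**Contributions.** We characterize the worst-case relative error of point forecasts with any given weights, and we find the sharp asymptotic constant for the best weights. We show that location-scale components bring little improvement in the worst case. We then find the sharp asymptotic constant for all continuous $K$-parameter methods and for all convex $K$-dimensional quantile models. Throughout, the true distribution is only required to have a finite mean.

**Structure of the paper.** Section 2 defines the relative approximation error and states the goals. Section 3 contains the results on aggregation weights (Theorems 1 and 2), on the shape of the components (Theorem 3) and on general $K$-parameter models (Theorem 4). Section 4 applies them to regression models and Section 5 evaluates the bounds. The proofs are in the appendices.

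## 2 Background on approximation error and main goals

### 2.1 The CRPS and the relative approximation error

Let $\mathcal P_1$ be the set of distributions on $\mathbb R$ with a finite mean, identified with their c.d.f.s and equipped with the Wasserstein distance $W_1(F,G)=\int|F-G|$. The quantile function of $G$ is denoted by $Q_G$. With the pinball loss $\ell_v(q,y)=(\mathbf 1_{\{y\le q\}}-v)(q-y)$, the CRPS is

$$
S(F,y)=\int_{\mathbb R}\big(F(z)-\mathbf 1_{\{y\le z\}}\big)^2dz=2\int_0^1\ell_v(Q_F(v),y)\,dv, \tag{1}
$$

see Gneiting and Ranjan (2011). Its mean under $Y\sim G$ is $\bar S(F,G)=e(G)+D(F,G)$, where

$$
e(G)=\bar S(G,G)=\int G(1-G),\qquad D(F,G)=\int (F-G)^2 .
$$

**Definition 1.** The relative approximation error $\rho(\mathcal M)$ of a family $\mathcal M\subset\mathcal P_1$ is the least $\rho\ge0$ such that

$$
\inf_{F\in\mathcal M}D(F,G)\le\rho\, e(G)\qquad\text{for all }G\in\mathcal P_1 .
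$$

It is infinite if there is no such number.

In regression, the risk is $\mathcal R(F)=\mathbb E[S(F_X,Y)]$ and the Bayes risk is $\mathcal R(F^*)=\mathbb E[e(F_X^*)]$. Thus $1+\rho(\mathcal M)$ is the best multiple of the Bayes risk that forecasts with values in $\mathcal M$ can guarantee.

### 2.2 Convex aggregation and $K$-parameter models

**Aggregation weights.** Let $\Lambda_M$ be the simplex of $\mathbb R^M$. The aggregates of point forecasts with weights $\lambda\in\Lambda_M$, and those with free weights, form the families

$$
\mathcal E(\lambda)=\Big\{\sum_{m=1}^M\lambda_m\delta_{y_m}:y\in\mathbb R^M\Big\},\qquad \mathcal E_M=\bigcup_{\lambda\in\Lambda_M}\mathcal E(\lambda).
$$

The members $y_m$ need not be ordered. In regression, $\mathcal E(\lambda)$ corresponds to weights fixed in advance, and $\mathcal E_M$ to weights that may depend on $x$.

**Goal 1:** determine $\rho(\mathcal E(\lambda))$, find the best weights and compare them with free weights.

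**Shape of the components.** Fix a base distribution $F_0$ with mean zero and variance one, and let $F_{\mu,\sigma}$ be the law of $\mu+\sigma Z$ with $Z\sim F_0$. Aggregates of EMOS or DRN forecasts belong to

$$
\mathcal A(\lambda)=\Big\{\sum_{m=1}^M\lambda_mF_{\mu_m,\sigma_m}:\mu_m\in\mathbb R,\ \sigma_m>0\Big\},\qquad \mathcal A_M=\bigcup_{\lambda\in\Lambda_M}\mathcal A(\lambda).
$$

Letting the scales tend to zero gives

$$
\rho(\mathcal A(\lambda))\le\rho(\mathcal E(\lambda)). \tag{2}
$$

**Goal 2:** bound the gain of location-scale components over point forecasts.

**General models.** A *continuous $K$-parameter rule* is a map $G\mapsto\Gamma(T(G))$, where $T:\mathcal P_1\to\mathbb R^K$ is continuous and $\Gamma:\mathbb R^K\to\mathcal P_1$ is arbitrary. Let $\rho_K^{\rm cont}$ be the infimum of the numbers $\rho$ for which some such rule satisfies $D(\Gamma(T(G)),G)\le\rho\,e(G)$ for all $G$.

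A *convex $K$-parameter model* is a family whose quantile functions form a convex subset of a $K$-dimensional affine subspace of $L^1(0,1)$. Examples are location-scale families, polynomial quantile functions and quantile splines with fixed knots. Let $\rho_K^{\rm conv}$ be the infimum of $\rho(\mathcal M)$ over these models.

**Goal 3:** determine $\rho_K^{\rm cont}$ and $\rho_K^{\rm conv}$.

## 3 Main results

### 3.1 Approximation error in convex aggregation

Discard the zero weights, sort the others so that $\lambda_1\le\dots\le\lambda_M$, and set

$$
\Delta(\lambda)=\max_{1\le k\le M}\frac{\lambda_1^3+\dots+\lambda_k^3}{(\lambda_1+\dots+\lambda_k)^2}.
$$

**Theorem 1.** *For all $M\ge1$ and $\lambda\in\Lambda_M$,*

$$
\tfrac1{12}\,\Delta(\lambda)\le\rho(\mathcal E(\lambda))\le171\,\Delta(\lambda).
$$

Small weights serve to describe rare events, and $\Delta(\lambda)$ measures whether there are enough of them at every level of rarity. Equal weights do much worse than typical weights.

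**Corollary 1.** *For equal weights, $\rho(\mathcal E(\lambda))=1/(2M-1)$. If $\lambda$ is drawn uniformly from $\Lambda_M$, then $M^2\rho(\mathcal E(\lambda))$ is bounded in probability as $M\to\infty$.*

The next theorem gives the optimal constant.

**Theorem 2.**

*i) For all $M\ge2$,*

$$
\frac{\pi^2}{12(M+1)^2}\le\frac{2M+2}{\pi}\tan\frac{\pi}{2M+2}-1\le\rho(\mathcal E_M)\le\frac{\pi^2}{12(M-1)^2}.
$$

*ii) There are explicit weights $\lambda^{(M)}\in\Lambda_M$ such that*

$$
\rho\big(\mathcal E(\lambda^{(M)})\big)=\frac{\pi^2}{12M^2}\Big(1+O\big(M^{-1/3}\log M\big)\Big).
$$

To first order, therefore, the worst-case error is the same whether the weights are fixed once and for all, tuned to the law of $(X,Y)$, or allowed to vary with $x$. The reason is that changing the order of the members imitates a change of weights. The lower bound comes from a single distribution, Student's law with two degrees of freedom.

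### 3.2 Beyond point forecasts

By (2), the preceding upper bounds hold for every base distribution. For the lower bounds, define

$$
p(F_0)=\inf_{\mu\in\mathbb R}\frac{S(F_{\mu,1},0)}{2\,\mathbb E[(\mu+Z)_+]},\qquad Z\sim F_0,
$$

where a ratio with zero denominator is infinite.

**Theorem 3.**

*i) For every $F_0$ we have $0<p(F_0)\le1/2$, and for every $\lambda\in\Lambda_M$,*

$$
\rho(\mathcal A(\lambda))\ge\frac{p}{1-p}\qquad\text{with }p=p(F_0)\min_m\lambda_m .
$$

*For Gaussian components and equal weights,*

$$
\frac3{13M-3}\le\rho(\mathcal A(\lambda))\le\frac1{2M-1}.
$$

*ii) The family $\mathcal U_M$ of all mixtures of $M$ unimodal distributions in $\mathcal P_1$ satisfies $\rho(\mathcal U_M)\ge0.023/M^2$.*

*iii) There is an absolute constant $c>0$ such that $\rho(\mathcal A_M)\ge c/(M\log(2M))^2$ for all $M$ and all $F_0$.*

In ii), both the weights and the shapes may be adapted to the true distribution. Since $\pi^2/(12\cdot6^2)<0.023$, a fixed-weight aggregate of $6M$ point forecasts has, for large $M$, a better guarantee than any aggregate of $M$ unimodal forecasts.

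### 3.3 Approximation error of $K$-parameter models

Let $\gamma_K=\pi/(2K+2)$. We call *sine ensemble* of $G$ the distribution $\sum_{j=1}^K w_j\delta_{Q_G(v_j)}$, where

$$
v_j=\sin^2(j\gamma_K),\qquad w_j=\tan\gamma_K\,\sin(2j\gamma_K). \tag{3}
$$

**Theorem 4.** *For all $K\ge1$ and $G\in\mathcal P_1$, the sine ensemble $F$ of $G$ satisfies $D(F,G)\le\tan^2(\gamma_K)\,e(G)$. Moreover, both $\rho_K=\rho_K^{\rm cont}$ and $\rho_K=\rho_K^{\rm conv}$ satisfy*

$$
\frac{\tan^2\gamma_{K+1}}{1-\tan^2\gamma_{K+1}}\le\rho_K\le\tan^2\gamma_K .
$$

*In particular, $\rho_K=\dfrac{\pi^2}{4K^2}\big(1+O(1/K)\big)$.*

Hence no continuous rule and no convex model with $K$ parameters matches the guarantee of the sine ensemble with $K+1$ members. The nonconvex family $\mathcal E(\lambda^{(K)})$ of Theorem 2 also has $K$ parameters, and its error is asymptotically three times smaller. This gain is out of reach if its members must depend continuously on the true distribution.

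## 4 Examples and popular models

### 4.1 Distributional regression networks

A DRN issues the forecast $F_{\mu(x),\sigma(x)}$ with $\sigma^2(x)=\mathrm{softplus}(s(x))$, where $\mu$ and $s$ are the outputs of a network with one hidden layer. Fix $\lambda\in\Lambda_M$. Let $F_\theta$ be the aggregate of $M$ DRNs with weights $\lambda$, where $\theta$ collects the parameters of all the networks. Let $\hat\theta_n$ minimize over a set $\Theta$ the empirical CRPS of $n$ independent copies of $(X,Y)$.

**Proposition 1.** *Assume that $X$ is bounded, that $\mathbb E|Y|<\infty$, and that the activation function is Lipschitz and not a polynomial. For every $\varepsilon>0$, there are a width and a compact set $\Theta$ such that*

$$
\limsup_{n\to\infty}\mathbb E\big[\mathcal R(F_{\hat\theta_n})\big]\le\big(1+\rho(\mathcal A(\lambda))\big)\mathcal R(F^*)+\varepsilon .
$$

*No constant smaller than $\rho(\mathcal A(\lambda))$ has this property for all such $(X,Y)$.*

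Equal-weight ensembles of Gaussian networks (Lakshminarayanan et al., 2017) can thus lose a fraction of order $1/M$ of the Bayes risk, however they are trained. With the weights $\lambda^{(M)}$ and joint training, the fraction is of order $1/M^2$. The continuity of the networks is no obstacle here, because they may be inaccurate on a set of covariates of small probability.

### 4.2 Quantile regression, nearest neighbors and random forests

The members of the sine ensemble can be trained separately. Let $\hat q_j(x)$ estimate the conditional quantile of level $v_j$. It may come from quantile regression, or it may be a quantile of a nearest neighbor or random forest forecast. Conditionally on the training sample, its excess pinball risk is

$$
\varepsilon_j=\mathbb E\big[\ell_{v_j}(\hat q_j(X),Y)-\ell_{v_j}(Q_{F_X^*}(v_j),Y)\big].
$$

**Proposition 2.** *If $\mathbb E|Y|<\infty$, the forecast $\hat F_x=\sum_{j=1}^Kw_j\delta_{\hat q_j(x)}$ satisfies*

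$$
\mathcal R(\hat F)\le\frac{\mathcal R(F^*)}{\cos^2\gamma_K}+2\sum_{j=1}^Kw_j\varepsilon_j .
$$

*The estimated quantiles are allowed to cross.*

## 5 Numerical results

Table 1 evaluates the closed-form bounds. Ten sine-weighted quantiles already have a better guarantee than ten equally weighted Gaussian components. To match fifty sine-weighted quantiles, one needs more than 500 equally weighted quantiles or more than 1000 independent draws.

| Forecast | $M=5$ | $M=10$ | $M=20$ | $M=50$ |
|---|---|---|---|---|
| Independent draws, in expectation | 20 | 10 | 5 | 2 |
| Equally weighted quantiles | 11.1 | 5.26 | 2.56 | 1.01 |
| Equally weighted Gaussians, lower bound | 4.84 | 2.36 | 1.17 | 0.46 |
| Sine ensemble | 7.18 | 2.07 | 0.56 | 0.095 |
| Free weights, upper bound | 5.14 | 1.02 | 0.23 | 0.034 |
| Free weights, lower bound | 2.35 | 0.69 | 0.19 | 0.032 |

*Table 1: Worst-case excess CRPS with $M$ members, as a percentage of the Bayes risk (rounded).*

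## 6 Conclusion

We have bounded the approximation error of convex aggregation by a fraction of the Bayes risk that does not depend on the distribution. The order of this fraction is governed mainly by the weights. The optimal asymptotic constants are $\pi^2/12$ for aggregates of point forecasts and $\pi^2/4$ for continuous or convex models. We have not determined the optimal constant for Gaussian components, nor whether the logarithm in Theorem 3 iii) is needed for some multimodal base distributions.

## References

- Adler, A., Tang, J. and Polyanskiy, Y. (2022). Efficient representation of large-alphabet probability distributions. *IEEE J. Sel. Areas Inf. Theory*.
- Barbiero, A. and Hitaj, A. (2023). Discrete approximations of continuous probability distributions obtained by minimizing Cramér–von Mises-type distances. *Statistical Papers*.
- Bröcker, J. (2012). Evaluating raw ensembles with the continuous ranked probability score. *Q. J. R. Meteorol. Soc.*
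- DeVore, R., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.*
- Dharmadhikari, S. and Joag-Dev, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press.
- Dombry, C. and Zaoui, A. (2024). Distributional regression: CRPS-error bounds for model fitting, model selection and convex aggregation. *NeurIPS*. arXiv:2411.13974.
- Ferro, C., Richardson, D. and Weigel, A. (2008). On the effect of ensemble size on the discrete and continuous ranked probability scores. *Meteorol. Appl.*
- Gneiting, T. (2012). On the Cover–Hart inequality: what's a sample of size one worth? arXiv:1206.3381.
- Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *J. Bus. Econ. Stat.*
- Gray, R. and Neuhoff, D. (1998). Quantization. *IEEE Trans. Inf. Theory*.
- Hobby, C. and Rice, J. (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*
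- Kunkel, L., Trabs, M. and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.
- Lakshminarayanan, B., Pritzel, A. and Blundell, C. (2017). Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*.
- Leshno, M., Lin, V., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. *Int. J. Forecast.*
- Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*
- Zamo, M. and Naveau, P. (2018). Estimation of the continuous ranked probability score with limited information and applications to ensemble weather forecasts. *Math. Geosci.*

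## A Ensembles and sets of levels

An ordering of positive weights defines a *set of levels* $L=\{0=c_0<c_1<\dots<c_M=1\}$, made of the partial sums. The intervals $[c_{j-1},c_j]$ are its *gaps*. The integral of $\operatorname{dist}(u,L)^2$ over a gap of length $h$ is $h^3/12$. The first lemma restates the quantile characterization of Bröcker (2012).

**Lemma 1.** *For all $G\in\mathcal P_1$,*

$$
\inf_{F\in\mathcal E(\lambda)}D(F,G)=\min_L\int\operatorname{dist}(G(z),L)^2dz,
$$

*where $L$ ranges over the sets of levels of all orderings of $\lambda$.*

*Proof.* A c.d.f. $F\in\mathcal E(\lambda)$ takes its values in the set of levels of an ordering that sorts its members. This gives the inequality $\ge$. Conversely, given $L$, place the weight $c_j-c_{j-1}$ at $Q_G((c_{j-1}+c_j)/2)$. Since $Q_G(v)\le z$ is equivalent to $v\le G(z)$, the resulting $F(z)$ is a point of $L$ nearest to $G(z)$. ∎

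By Fubini's theorem, $\rho(\mathcal E(\lambda))\le t$ as soon as a random ordering satisfies

$$
\mathbb E\big[\operatorname{dist}(u,L)^2\big]\le t\,u(1-u)\qquad\text{for all }u\in[0,1]. \tag{4}
$$

Likewise, $\rho(\mathcal E_M)\le t$ if (4) holds for some random set of levels with at most $M$ gaps.

**Lemma 2.** *Let $h_1,\dots,h_n>0$ have sum $W$. There is a random ordering whose set of partial sums $L\subset[0,W]$ satisfies*

$$
\mathbb E\big[\operatorname{dist}(u,L)^2\big]\le\frac1{3W}\sum_ih_i^3\qquad\text{for all }u\in[0,W].
$$

*Proof.* Divide the circle $\mathbb R/W\mathbb Z$ into arcs of lengths $h_i$, and let $L_0$ be the set of their endpoints. Let $U$ be uniform on the circle, and cut the circle at a point $P\in L_0$ nearest to $U$. For the resulting ordering,

$$
\operatorname{dist}(u,L)=\operatorname{dist}(u+P,L_0)\le\operatorname{dist}(u+U,L_0)+\operatorname{dist}(U,L_0).
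$$

Each term on the right has second moment $\sum_ih_i^3/(12W)$. ∎

## B Proofs of the results of Section 3.1

### B.1 Proof of Theorem 1

Write $\Delta=\Delta(\lambda)$, $s_0=0$ and $s_k=\lambda_1+\dots+\lambda_k$.

*Lower bound.* Fix $k$. Let $G$ equal $0$ on $(-\infty,0)$, $z$ on $[0,s_k)$ and $1$ on $[s_k,\infty)$. Then $e(G)\le s_k^2/2$.

For any ordering, $[0,s_k]$ consists of complete gaps, with indices in a set $I$, followed by an initial part of length $r\ge0$ of one more gap. Hence

$$
12\int_0^{s_k}\operatorname{dist}(u,L)^2du\ge\sum_{i\in I}\lambda_i^3+r^3 .
$$

The number $\lambda_i(\lambda_i^2-\lambda_k^2)$ is nonpositive for $i\le k$ and nonnegative for $i>k$. Its sum over $I$ is therefore at least its sum over $\{1,\dots,k\}$. Since $\sum_{i\in I}\lambda_i=s_k-r$, this gives

$$
\sum_{i\in I}\lambda_i^3+r^3\ge\sum_{i\le k}\lambda_i^3-(r\lambda_k^2-r^3)\ge\frac12\sum_{i\le k}\lambda_i^3,
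$$

where we used $r\lambda_k^2-r^3\le\lambda_k^3/2$. Lemma 1 yields $\rho(\mathcal E(\lambda))\ge\sum_{i\le k}\lambda_i^3/(12s_k^2)$.

*Upper bound.* Inequality (4) always holds with $t=1$, so we may assume $\Delta\le1/8$. Choose an integer $J\ge0$ such that $a=4^{-J}\in[8\Delta,32\Delta)$. If $s_k\ge a$, then $\lambda_k^3\le\Delta s_k^2\le s_k^3/8$, and so $s_{k-1}\ge s_k/2$.

For $0\le j\le J$, let $t_j$ be the largest $s_k$ not exceeding $4^ja$, and put $t_{-1}=0$. The preceding remark gives $4^ja/2\le t_j\le4^ja$. The block $B_j=\{k:t_{j-1}<s_k\le t_j\}$ thus has total weight

$$
W_j=t_j-t_{j-1}\ge4^{j-1}a .
$$

Place the blocks in the order $B_0,B_2,B_4,\dots,B_5,B_3,B_1$, and order each block as in Lemma 2. Let $u$ lie in the interval occupied by $B_j$, and put $\bar u=\min(u,1-u)$.

If $j\le1$, then $\operatorname{dist}(u,L)\le W_j/2\le64\Delta$ and $\operatorname{dist}(u,L)\le\bar u$. Hence $\operatorname{dist}(u,L)^2\le64\Delta\bar u$.

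If $j\ge2$, the blocks $B_{j-1}$ and $B_{j-2}$ lie on opposite sides of $B_j$, so $\bar u\ge4^{j-3}a$. By Lemma 2,

$$
\mathbb E\big[\operatorname{dist}(u,L)^2\big]\le\frac{\Delta t_j^2}{3W_j}\le\frac{4^{j+1}a\Delta}{3}\le\frac{256}3\Delta\bar u .
$$

Since $\bar u\le2u(1-u)$, inequality (4) holds with $t=171\Delta$. ∎

### B.2 Proof of Corollary 1

For equal weights, $L=\{0,1/M,\dots,1\}$. The ratio $\operatorname{dist}(u,L)^2/(u(1-u))$ is largest at $u=1/(2M)$, where it equals $1/(2M-1)$. A two-point distribution with masses $u$ and $1-u$ attains this value.

Now let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. By the representation of Rényi (1953), the sorted coordinates of a uniform point of $\Lambda_M$ have the joint law of

$$
\lambda_k=\frac1{\xi_1+\dots+\xi_M}\sum_{i\le k}\frac{\xi_i}{M-i+1}.
$$

Let $A$ be the ratio of the supremum to the infimum of $k^{-1}\sum_{i\le k}\xi_i$ over $k\ge1$. It is almost surely finite and does not depend on $M$. For $k\le\lceil M/2\rceil$,

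$$
\frac{k}{AM^2}\le\lambda_k\le\frac{2Ak}{M^2}.
$$

For these $k$, the ratio in the definition of $\Delta$ is at most $32A^5/M^2$. For larger $k$ we have $s_k\ge1/(8A)$, so the ratio is at most $64A^2\sum_i\lambda_i^3$. Finally, $\mathbb E\sum_i\lambda_i^3=6/((M+1)(M+2))$, and Theorem 1 applies. ∎

### B.3 Proof of Theorem 2 i)

*Upper bound.* Let $\phi(u)=(2/\pi)\arcsin\sqrt u$. Its derivative $1/(\pi\sqrt{u(1-u)})$ is convex. With $U$ uniform on $(0,1)$, take

$$
L=\{0,1\}\cup\Big\{\phi^{-1}\Big(\frac{U+j}{M-1}\Big):0\le j\le M-2\Big\}.
$$

Fix $u\in(0,1)$ and set $r_0=\pi\sqrt{u(1-u)}/(2(M-1))$. For $r<\min(u,1-u)$, convexity gives $\phi(u+r)-\phi(u-r)\ge2r\phi'(u)$. Therefore

$$
\mathbb P(\operatorname{dist}(u,L)\le r)=\min\big\{1,(M-1)(\phi(u+r)-\phi(u-r))\big\}\ge\min\{1,r/r_0\}.
$$

For larger $r$ the probability is one. The distance is thus stochastically dominated by a uniform variable on $[0,r_0]$, and its second moment is at most $r_0^2/3$. This is (4) with $t=\pi^2/(12(M-1)^2)$.

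*Lower bound.* Take $G(z)=\frac12(1+z/\sqrt{1+z^2})$, a rescaled Student law with two degrees of freedom. With $z=-\cot\theta$ and $\theta\in(0,\pi)$, we have $G=(1-\cos\theta)/2$ and $dz=d\theta/\sin^2\theta$. Hence $e(G)=\pi/4$.

A c.d.f. $F\in\mathcal E_M$ is constant on each of $M+1$ consecutive, possibly empty, intervals of values of $\theta$. On such an interval $(\alpha,\beta)$, write $F=(1-b)/2$ and $\eta=(\beta-\alpha)/2$. If $0<\alpha<\beta<\pi$, the contribution of the interval to $4D(F,G)$ is

$$
\int_\alpha^\beta\frac{(\cos\theta-b)^2}{\sin^2\theta}\,d\theta=(1+b^2)W-2bV-2\eta\ge\frac{W^2-V^2}{W}-2\eta,
$$

where $W=\cot\alpha-\cot\beta$ and $V=1/\sin\alpha-1/\sin\beta$. We have

$$
W=\frac{\sin2\eta}{\sin\alpha\sin\beta},\qquad W+V=\frac{\sin\eta}{\sin\frac\alpha2\sin\frac\beta2},\qquad W-V=\frac{\sin\eta}{\cos\frac\alpha2\cos\frac\beta2}.
$$

The contribution is therefore at least $2\tan\eta-2\eta$. On the first interval $b=1$, and the contribution is $\int_0^{2\eta}\tan^2(\theta/2)\,d\theta=2\tan\eta-2\eta$. The last interval is symmetric.

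The $M+1$ half-lengths $\eta$ add up to $\pi/2$. By convexity of the tangent,

$$
4D(F,G)\ge2(M+1)\tan\frac\pi{2M+2}-\pi .
$$

Divide by $4e(G)=\pi$. The leftmost inequality of the theorem follows from $\tan x\ge x+x^3/3$. ∎

### B.4 Proof of Theorem 2 ii)

By i), only the upper bound is needed. Fix an integer $B\ge3$ and $\tau>0$. Let $a_b=\sin^2(\pi b/(2B))$ and $I_b=[a_{b-1},a_b]$ for $1\le b\le B$. We fill each $I_b$ with its own group of weights.

*Extreme intervals.* In $I_1$, use the deterministic levels $a_1(j/n_1)^2$, $0\le j\le n_1$, with $n_1=\lceil10\sqrt{a_1}/\tau\rceil$. If $c$ is the largest level not exceeding $u\in I_1$, then $u-c\le2\sqrt u(\sqrt u-\sqrt c)\le\tau\sqrt u/5$. As $u\le1/4$, this gives

$$
\operatorname{dist}(u,L)^2\le\frac{\tau^2}{12}\,u(1-u).
$$

Use the mirror image in $I_B$.

*Inner intervals.* For $2\le b\le B-1$, set

$$
g_b=\min_{u\in I_b}\sqrt{u(1-u)},\qquad n_b=\Big\lceil\frac{|I_b|}{\tau g_b}\Big\rceil,\qquad h=\frac{|I_b|}{n_b}\le\tau g_b .
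$$

Take $n_b-1$ large weights equal to $h$ and $B$ small weights equal to $h/B$. Draw $J$ uniformly from $\{0,\dots,B-1\}$. Place first $J$ small weights, then the large weights, then the remaining small weights. Only the order is random; the weights themselves are fixed.

The levels include the endpoints of $I_b$ and all points of the lattice $a_{b-1}+Jh/B+h\mathbb Z$ that lie in $I_b$. For $u\in I_b$, the distance to $L$ is thus at most the distance to this lattice. The signed distance to the lattice is uniform on $B$ points of $[-h/2,h/2)$ with spacing $h/B$. Its variance is $h^2(1-B^{-2})/12$ and its mean is at most $h/(2B)$ in absolute value. Hence (4) holds on all of $[0,1]$ with

$$
t=\frac{\tau^2}{12}\Big(1+\frac2{B^2}\Big).
$$

*Number of weights.* For $2\le b\le(B+1)/2$,

$$
\frac{|I_b|}{g_b}=\frac{2\sin\frac\pi{2B}\,\sin\frac{(2b-1)\pi}{2B}}{\sin\frac{(2b-2)\pi}{2B}}\le\frac\pi B\Big(1+\frac1{2b-2}\Big),
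$$

and the other inner intervals are symmetric. Also $n_1\le5\pi/(B\tau)+1$. The total number of weights is therefore at most

$$
\frac\pi\tau\Big(1+\frac{11+\log B}B\Big)+B^2 .
$$

For large $M$, take $B=\lceil M^{1/3}\rceil$ and choose $\tau$ so that this expression equals $M$. Then $\tau=(\pi/M)(1+O(M^{-1/3}\log M))$. Add zero weights if necessary. ∎

## C Proof of Theorem 3

**Proof of i).** We have $S(F_{\mu,1},0)\ge\int\min(F_0,1-F_0)^2>0$. Moreover, $S(F_{\mu,1},0)=\mathbb E|\mu+Z|-e(F_0)\ge|\mu|-e(F_0)$, while $\mathbb E(\mu+Z)_+\le|\mu|+1$. Hence $p(F_0)>0$. Letting $\mu\to\infty$ gives $p(F_0)\le1/2$.

Assume $p>0$ and let $G=(1-p)\delta_0+p\delta_1$, so that $e(G)=p(1-p)$. For $F=\sum_m\lambda_mF_{\mu_m,\sigma_m}$, put $\psi_m=\mathbf 1_{[0,\infty)}-F_{\mu_m,\sigma_m}$. Then

$$
G-F=\sum_m\lambda_m\psi_m-p\mathbf 1_{[0,1)} .
$$

All the $\psi_m$ are nonnegative on $[0,\infty)$ and nonpositive elsewhere, so their pairwise products are nonnegative. By scaling, the definition of $p(F_0)$ gives $\int\psi_m^2\ge2p(F_0)\int_0^\infty\psi_m$. Consequently,

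$$
D(F,G)\ge p^2+\sum_m\lambda_m\Big(\lambda_m\int\psi_m^2-2p\int_0^1\psi_m\Big)\ge p^2,
$$

which proves the general bound.

In the Gaussian case, let $\Phi$ and $\varphi$ be the standard normal c.d.f. and density. Then

$$
\kappa(\mu):=S(F_{\mu,1},0)=\mu(2\Phi(\mu)-1)+2\varphi(\mu)-\pi^{-1/2},\qquad 2\,\mathbb E(\mu+Z)_+=\kappa(\mu)+\mu+\pi^{-1/2}.
$$

The convex function $\kappa(\mu)-0.3\mu$ is smallest at $\mu_0=\Phi^{-1}(0.65)\in(0,0.4)$. Its value there is

$$
2\varphi(\mu_0)-\pi^{-1/2}>2\varphi(0.4)-\pi^{-1/2}>0.172>0.3\,\pi^{-1/2}.
$$

Thus $\mu+\pi^{-1/2}\le\frac{10}3\kappa(\mu)$ for all $\mu$, and $p(F_0)\ge3/13$. The upper bound follows from (2) and Corollary 1. ∎

**Proof of ii).** Let $G$ be uniform on $\{1,\dots,2M\}$, so that $e(G)=(4M^2-1)/(12M)\le M/3$. Let $F\in\mathcal U_M$ and fix one mode of each component. Choose a set $I\subset\{1,\dots,2M\}$ of $M$ integers such that no interval $(i-\frac12,i+\frac12)$ with $i\in I$ contains one of these modes. Define

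$$
\psi(t)=t(1-2|t|)_+^2,\qquad\Psi(z)=\sum_{i\in I}\psi(z-i).
$$

The derivative $\psi'$ is Lipschitz, and $\psi'(0)=1$, $\max|\psi|=2/27$ and $\int(\psi'')^2=16$. In particular, $\int\Psi'dG=1/2$.

By Khinchin's theorem (Dharmadhikari and Joag-Dev, 1988), a unimodal distribution with mode $a$ is the law of $a+UV$, where $U$ is uniform on $[0,1]$ and independent of $V$. At each of our modes, $\Psi(a)=\Psi'(a)=0$. Hence

$$
\mathbb E\,\Psi'(a+UV)=\mathbb E\Big[\frac{\Psi(a+V)}V\mathbf 1_{\{V\ne0\}}\Big].
$$

Suppose that $\Psi(z)/(z-a)>0$. Then $z=i+t$ with $i\in I$ and $|t|<1/2$, and $t$ has the sign of $z-a$. Since $a\notin(i-\frac12,i+\frac12)$, this forces $|z-a|>1/2$. The ratio is therefore at most $4/27$, and so $\int\Psi'dF\le4/27$.

Integration by parts and the Cauchy–Schwarz inequality give

$$
\frac{19}{54}\le\int\Psi'\,d(G-F)=\int\Psi''\,(F-G)\le4\sqrt{M\,D(F,G)} .
$$

It follows that $D(F,G)/e(G)\ge\frac3{16}\big(\frac{19}{54}\big)^2M^{-2}>0.023\,M^{-2}$. ∎

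**Proof of iii).** For $\omega\in\{0,1\}^n$, let $G_\omega$ be the c.d.f. supported on $[0,n]$ that equals $(i+\omega_i)/n$ on $[i,i+1)$, $0\le i<n$. Then $e(G_\omega)\le n/4$.

Suppose that $\rho(\mathcal A_M)<1/(64n^2)$. For every $\omega$, some $F_\omega\in\mathcal A_M$ satisfies $D(F_\omega,G_\omega)<1/(256n)$. By Fubini's theorem, there is $\tau\in[0,1)$ such that, for uniform $\omega$,

$$
\mathbb E\sum_{i=0}^{n-1}(F_\omega-G_\omega)^2(i+\tau)<\frac1{256n}. \tag{5}
$$

In the formula for $F_\omega$, round the values of $F_0$ down to multiples of $1/(16n)$ and the weights down to multiples of $1/(16nM)$. The resulting function $\tilde F_\omega$ is uniformly within $1/(8n)$ of $F_\omega$.

The rounded vector $(F_0(a+bi))_{i<n}$ is determined by the signs of at most $16n^2$ affine functions of $(a,b)$. An arrangement of $k$ lines has at most $2k^2+1$ faces of all dimensions, so there are at most $(5n)^4$ such vectors. Each rounded weight has at most $17nM$ values. The vector $\omega'$ defined by

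$$
\omega'_i=\mathbf 1_{\{\tilde F_\omega(i+\tau)\ge(i+1/2)/n\}}
$$

therefore takes at most $(17nM(5n)^4)^M$ values.

If $\omega_i'\ne\omega_i$, then $|F_\omega-G_\omega|(i+\tau)\ge3/(8n)$. By (5), the mean Hamming distance between $\omega$ and $\omega'$ is at most $n/36$. For at least half of the $\omega$, it is thus at most $n/18$. By Hoeffding's inequality, a Hamming ball of radius $n/18$ has probability at most $e^{-n/3}$. Hence

$$
e^{n/3}\le2\big(17nM(5n)^4\big)^M .
$$

This is false for $n=\lceil CM\log(2M)\rceil$ with a large absolute constant $C$. For that $n$, we conclude that $\rho(\mathcal A_M)\ge1/(64n^2)$. ∎

## D Proof of Theorem 4

*The sine ensemble.* Write $\gamma=\gamma_K$ and

$$
c_j=\frac12\Big(1-\frac{\cos((2j+1)\gamma)}{\cos\gamma}\Big),\qquad0\le j\le K .
$$

Then $c_0=0$ and $c_K=1$. For $1\le j\le K$,

$$
\frac{c_{j-1}+c_j}2=v_j,\qquad c_j-c_{j-1}=w_j=2\tan\gamma\,\sqrt{v_j(1-v_j)} . \tag{6}
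$$

In particular, the $w_j$ sum to one. Put $v_0=0$ and $v_{K+1}=1$. The sine ensemble satisfies $F(z)=c_j$ when $G(z)\in[v_j,v_{j+1})$, and $F(z)=1$ when $G(z)=1$. By (6), the convex function

$$
u\mapsto(u-c_j)^2-\tan^2\gamma\;u(1-u)
$$

vanishes at $v_j$ and $v_{j+1}$, so it is nonpositive between them. Integration gives $D(F,G)\le\tan^2\gamma\;e(G)$.

*Upper bounds.* The distributions $\sum_jw_j\delta_{y_j}$ with $y_1\le\dots\le y_K$ form a convex $K$-parameter model. Hence $\rho_K^{\rm conv}\le\tan^2\gamma$.

Quantiles are not continuous in $W_1$, but the averages

$$
T_j(G)=\frac1{2\varepsilon}\int_{-\varepsilon}^\varepsilon Q_G(v_j+s)\,ds
$$

are. For $|s|\le\varepsilon$, replacing the members $Q_G(v_j)$ by $Q_G(v_j+s)$ changes $F(z)$ only when $G(z)$ is within $\varepsilon$ of some $v_j\in(0,1)$. For small $\varepsilon$, the value of $F(z)$ is then $c_{j-1}$ or $c_j$. The shifted ensemble thus satisfies $D(F,G)\le(\tan^2\gamma+O(\varepsilon))e(G)$, uniformly in $s$ and $G$.

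By (1), $\bar S(F,G)$ is convex in $Q_F$. The same bound therefore holds for $\sum_jw_j\delta_{T_j(G)}$. Letting $\varepsilon\to0$ gives $\rho_K^{\rm cont}\le\tan^2\gamma$.

*A sphere of distributions.* From now on, $\gamma=\gamma_{K+1}$, and $c_j,v_j,w_j$ refer to the sine ensemble with $K+1$ members. Set $t=\tan^2\gamma/(1-\tan^2\gamma)$. By (6),

$$
c_{j-1}(1-c_{j-1})+c_j(1-c_j)=2v_j(1-v_j)-\frac{w_j^2}2=\frac{w_j^2}{2t}. \tag{7}
$$

Let $\mathbb S=\{x\in\mathbb R^{K+1}:\|x\|_1=1\}$. For $x\in\mathbb S$, divide $[0,1)$ into consecutive half-open intervals of lengths $|x_1|,\dots,|x_{K+1}|$. On the $j$-th interval, let $G_x$ equal $c_j$ if $x_j>0$ and $c_{j-1}$ if $x_j<0$. Set $G_x=0$ on $(-\infty,0)$ and $G_x=1$ on $[1,\infty)$. Each $G_x$ is a c.d.f., and $x\mapsto G_x$ is continuous in $W_1$ by dominated convergence.

On the $j$-th interval, one of $G_x$ and $G_{-x}$ equals $c_{j-1}$ and the other equals $c_j$. For all real $f$, we have $(f-c_{j-1})^2+(f-c_j)^2\ge w_j^2/2$. Together with (7), this gives, for every $F\in\mathcal P_1$,

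$$
D(F,G_x)+D(F,G_{-x})\ge\frac12\sum_j|x_j|w_j^2=t\,\big(e(G_x)+e(G_{-x})\big). \tag{8}
$$

Moreover, $e(G_x)+e(G_{-x})\ge e_0:=\min_jw_j^2/(2t)>0$.

*Continuous rules.* The Borsuk–Ulam theorem states that a continuous map from $\mathbb S$ to $\mathbb R^K$ takes the same value at some pair $x,-x$. Apply it to $x\mapsto T(G_x)$. The rule issues the same forecast for $G_x$ and $G_{-x}$, so (8) gives $\rho_K^{\rm cont}\ge t$.

*Convex models.* Let $\mathcal M$ be a convex $K$-parameter model with $\rho=\rho(\mathcal M)<t$, and let $\varepsilon>0$. For each $x\in\mathbb S$, some $F\in\mathcal M$ satisfies

$$
\bar S(F,G_x)<(1+\rho)e(G_x)+\varepsilon . \tag{9}
$$

For this $F$, inequality (9) persists in a neighborhood of $x$. Cover $\mathbb S$ by finitely many such neighborhoods, and average the corresponding quantile functions with a subordinate partition of unity. This gives a continuous map from $\mathbb S$ to the quantile functions of $\mathcal M$. By convexity, it satisfies (9) at every $x$.

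The map takes its values in a $K$-dimensional affine space, so it agrees at some pair $x,-x$. Then (8) gives $(t-\rho)e_0<2\varepsilon$, which is impossible for small $\varepsilon$. Hence $\rho_K^{\rm conv}\ge t$. ∎

## E Proofs for Section 4

**Proof of Proposition 1.** For $\eta=(\mu_m,s_m)_{m\le M}\in\mathbb R^{2M}$, let $F^\eta=\sum_m\lambda_mF_{\mu_m,\sigma_m}$ with $\sigma_m^2=\mathrm{softplus}(s_m)$. The derivative of $\sqrt{\mathrm{softplus}}$ lies in $[0,1/2]$, and (1) gives $|S(F,y)-S(F',y)|\le2W_1(F,F')$. Hence $\eta\mapsto S(F^\eta,y)$ is Lipschitz, uniformly in $y$.

Let $(\eta_i)_{i\ge1}$ be dense in $\mathbb R^{2M}$ and write $\rho=\rho(\mathcal A(\lambda))$. As $k\to\infty$, the integrable functions $\min_{i\le k}\bar S(F^{\eta_i},F_x^*)$ decrease to a limit that is at most $(1+\rho)e(F_x^*)$. Some measurable map $x\mapsto\eta(x)$ with finitely many values therefore has risk at most $(1+\rho)\mathcal R(F^*)+\varepsilon/2$.

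Networks with one hidden layer and a continuous nonpolynomial activation are uniformly dense in the continuous functions on any compact set (Leshno et al., 1993). They are thus dense in $L^1(P_X)$. Approximating each coordinate of $\eta(\cdot)$ gives a parameter $\theta_0$ with

$$
\mathcal R(F_{\theta_0})\le(1+\rho)\mathcal R(F^*)+\varepsilon .
$$

Let $\Theta$ be any compact set containing $\theta_0$. The loss $S(F_{\theta,X},Y)$ is integrable, and it is Lipschitz in $\theta\in\Theta$ with a deterministic constant. The law of large numbers, applied on finite nets, gives $\mathbb E\sup_\Theta|\hat{\mathcal R}_n-\mathcal R|\to0$, where $\hat{\mathcal R}_n$ is the empirical risk. The claim follows from

$$
\mathcal R(F_{\hat\theta_n})\le\mathcal R(F_{\theta_0})+2\sup_\Theta|\hat{\mathcal R}_n-\mathcal R| .
$$

For optimality, take $Y\sim G$ independent of $X$. Every $\theta$ then has risk at least $e(G)+\inf_{F\in\mathcal A(\lambda)}D(F,G)$, and $G\in\mathcal P_1$ is arbitrary. ∎

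**Proof of Proposition 2.** For all real $q_1,\dots,q_K$ and $y$,

$$
S\Big(\sum_jw_j\delta_{q_j},y\Big)=\sum_jw_j|q_j-y|-\sum_{i<j}w_iw_j|q_j-q_i| .
$$

Bound $|q_j-q_i|$ from below by $(q_j-y)-(q_i-y)$. Since $\sum_{i<j}w_i-\sum_{i>j}w_i=2v_j-1$ by (6), we obtain

$$
S\Big(\sum_jw_j\delta_{q_j},y\Big)\le\sum_jw_j\big(|q_j-y|-(2v_j-1)(q_j-y)\big)=2\sum_jw_j\ell_{v_j}(q_j,y),
$$

with equality when $q_1\le\dots\le q_K$. Apply the inequality to the estimated quantiles and the equality to the true ones. This shows that $\mathcal R(\hat F)$ exceeds the risk of the sine ensemble of $F_X^*$ by at most $2\sum_jw_j\varepsilon_j$. By Theorem 4, the latter risk is at most $(1+\tan^2\gamma_K)\mathcal R(F^*)$. ∎
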